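# Byzantine-Robust Federated Learning with Local Steps: Losing and Restoring the Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients send gradients, spectral aggregation keeps the error caused by Byzantine clients independent of the dimension $d$. We determine what happens when they send the result of several local steps. Local steps can multiply the spectral norm of the covariance of an honest update by $d$, however many samples $n$ a client holds. For bounded gradient noise the sharp factor is $1+d/\sqrt n$, so order $d^2$ samples per client are necessary and sufficient to avoid it. With two local steps, every server incurs a dimension-dependent error on problems where federated averaging is unbiased and rate-optimal in the absence of an attack. We then give a protocol with corrected local steps that regains the dimension-free rate and saves a factor of up to order $\sqrt n$ in rounds.

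## 1 Introduction

In federated learning (FL), $m$ clients with $n$ samples each train a $d$-dimensional model through a server. A fraction $\epsilon$ of them may be Byzantine. Suppose the covariance of the gradient has spectral norm at most $\sigma^2$ and the risk is $\lambda$-strongly convex. Zhu et al. (2023) showed that aggregation by filtering then attains the near-optimal error
$$\widetilde O\Big(\frac{\sigma}{\lambda}\sqrt{\frac{\epsilon}{n}+\frac{d}{mn}}\Big).$$
The Byzantine term is free of $d$. Analyses that control only the trace of the covariance give $\sqrt{\epsilon d/n}$ in its place.

This guarantee is for clients that send gradients. In practice, and in the experiments of Zhu et al., a client takes $H>1$ local steps of size $\eta$ and sends its displacement. For this case they add a hypothesis, their Assumption 5: the covariance of the displacement has spectral norm $O(\eta^2\sigma_H^2/n)$. They verify $\sigma_H=H\sigma$ for mean estimation, where the displacement is linear in the noise. For general losses it is nonlinear, and a nonlinear map can gather noise from $d$ directions into one. This leads to the question:

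> *How large can $\sigma_H$ be, and does the dimension-free rate survive local training?*

**Our Contribution.** Let each loss be $L$-smooth, and write $\beta=\eta HL$ and $\kappa=L/\lambda$.

1. We determine the worst-case $\sigma_H$ up to universal constants for $\beta\le1$ (Theorem 3.1). Under bounded covariance alone, $\sigma_H^2\asymp H^2\sigma^2(1+\beta^2d)$ for every $n$. A fourth moment on the norm of the noise improves $d$ to $d/\sqrt n$. Higher moments give no further improvement, and neither does boundedness.
2. We show that no aggregator can undo the loss (Theorem 3.3). It is separate from the familiar client drift, since our hard instances have no drift.
3. We show that corrected local steps restore the dimension-free rate under bounded covariance alone (Theorem 3.4). They need $\widetilde O(1+\kappa/\sqrt n)$ rounds instead of $\widetilde O(\kappa)$, and no trusted data at the server.

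The main tools are a sharp variance bound for arbitrary Lipschitz functions of an average, and a construction of losses that amplify lattice-valued noise. Table 1 summarizes the rates. Appendix A discusses earlier work.

| Client message | Gradient noise | Upper bound | Lower bound | Rounds |
|---|---|---|---|---|
| Gradient (Zhu et al.) | bounded covariance | $\sqrt\epsilon$ | $\sqrt\epsilon$ | $\kappa$ |
| Local steps | bounded covariance | $\sqrt{\epsilon d}$ | $\sqrt{\epsilon d}$ | $\kappa$ |
| Local steps | also bounded norm | $\sqrt\epsilon\,(1+\sqrt d/n^{1/4})$ | $\epsilon\sqrt d/n^{1/4}$ | $\kappa$ |
| Corrected local steps | bounded covariance | $\sqrt\epsilon$ | $\sqrt\epsilon$ | $1+\kappa/\sqrt n$ |

*Table 1: Error in units of $\sigma/(\lambda\sqrt n)$ for large $m$, omitting constants and logarithms. The middle rows take $\beta=1$ and no drift. Their lower bounds use $H=2$ and $\kappa=3$, and that of the third row needs $n\le cd^2$.*

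## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathrm{sd}$ for the standard deviation. For a random vector, $\|X\|_{L^p}$ is the $L^p$ norm of $\|X\|$. The letters $c,C$ denote positive universal constants that may change from line to line.

**FL Pipeline.** Client $i$ holds samples $z^{i,1},\dots,z^{i,n}$. All samples are i.i.d. and are reused in every round. Let
$$F(w)=\mathbb E f(w;z),\qquad F_i(w)=\frac1n\sum_jf(w;z^{i,j}).$$
On receiving $w$, an honest client sets $w_0=w$, iterates $w_{s+1}=w_s-\eta\nabla F_i(w_s)$, and returns $g_i(w)=w_H-w$. Let $\bar g(w)$ be the same displacement computed with $F$ in place of $F_i$. Over the parameter space $\mathcal W$, define $\sigma_H$ and the *drift* $B$ by
$$\sup_{w\in\mathcal W}\|\mathrm{Cov}\,g_i(w)\|=\frac{\eta^2\sigma_H^2}{n},\qquad \sup_{w\in\mathcal W}\|\mathbb Eg_i(w)-\bar g(w)\|=\eta HB .$$

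**Threat Model.** In each round, an adversary who knows all the data and the protocol may replace the messages of up to $\epsilon m$ clients.

**Defense objective.** We want $\|w^T-w^*\|$ to be small, where $w^T$ is the server's final model and $w^*$ minimizes $F$.

## 3 Byzantine-Robust Protocols with Local Steps

### 3.1 Description of the Protocol

Algorithm 1 is the protocol of Zhu et al. with a constant step size. We round its iterates to a fine net, which simplifies the union bound. $\mathsf{RobustMean}$ denotes bucketing followed by filtering (Lemma B.1).

> **Algorithm 1: Robust FL with local steps.** Fix a net of $\mathcal W$ of radius $\eta H\sigma/\sqrt{mn}$ and minimum size, and a net point $w^0$. For $t=0,\dots,T-1$:
> 1. *Client $i$:* send $g_i(w^t)$.
> 2. *Server:* apply $\mathsf{RobustMean}$ to the messages to get $\hat g$. Let $w^{t+1}$ be the net point nearest to the projection $\Pi_{\mathcal W}(w^t+\hat g)$.

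### 3.2 Theoretical Analysis

The first three assumptions are those of Zhu et al. We impose smoothness and bounded covariance on all of $\mathbb R^d$, because local iterates may leave $\mathcal W$.

**Assumption 1.** $\mathcal W$ is convex and compact with diameter $D$, and contains a point $w^*$ with $\nabla F(w^*)=0$.

**Assumption 2.** Each $f(\cdot;z)$ is $L$-smooth, and $F$ is $\lambda$-strongly convex.

**Assumption 3.** $\|\mathrm{Cov}\,\nabla f(w;z)\|\le\sigma^2$ for all $w$.

The next assumption has a parameter $p\in[2,\infty]$. For $p=2$ it follows from Assumption 3.

**Assumption 4.** $\|\nabla f(w;z)-\nabla F(w)\|_{L^p}\le\sigma\sqrt d$ for all $w$.

Set
$$q=\min\{p,4\},\qquad \Gamma=d\,n^{2/q-1}.$$
Thus $\Gamma=d$ for $p=2$, and $\Gamma=d/\sqrt n$ for every $p\ge4$.

**Theorem 3.1 (Covariance of local updates).** *Let $d,H\ge2$, $n\ge1$, $p\in[2,\infty]$ and $\beta\le1$.*

*(a) Under Assumptions 2–4, $\sigma_H\le CH\sigma(1+\beta\sqrt\Gamma)$.*

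*(b) Some instance satisfying Assumptions 1–4 with $\lambda=L/3$ has $\sigma_H\ge cH\sigma(1+\beta\sqrt\Gamma)$.*

Part (a) is proved in Appendix D and part (b) in Appendix C. If every $f(\cdot;z)$ is convex and $\eta\le1/L$, Appendix D also gives, for every $H$,
$$\sigma_H\le CH\sigma\big(1+\min\{\beta,1\}\sqrt\Gamma+\beta\sqrt{d/n}\big).\tag{1}$$

Theorem 3.1 yields a rate for Algorithm 1 with no hypothesis on the local updates. For a confidence level $\delta$, let
$$\Lambda=\log\Big(2\kappa\Big(1+\frac{LD\sqrt{mn}}{\beta\sigma}\Big)\Big),\qquad \epsilon'=\epsilon+\frac{d\Lambda+\log(1/\delta)}{m}.\tag{2}$$

**Theorem 3.2 (Statistical rate).** *Suppose Assumptions 1–4 hold, $\beta\le1$ and $\epsilon'\le c$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$,*
$$\|w^T-w^*\|\le e^{-\beta T/\kappa}D+\frac C\lambda\Big(B+\sigma(1+\beta\sqrt\Gamma)\sqrt{\frac{\epsilon'}n}\Big).$$

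Drift is a known cost of local training and is present even without an adversary. The next theorem shows that the dependence on $\Gamma$ is a second cost, which the adversary can impose when $B=0$.

**Theorem 3.3 (Lower bound).** *Let $H=2$, $\eta\le3/(2L)$, $d\ge3$ and $0<\epsilon<1/2$. For all $m,n$ there are two instances with a common $\mathcal W$, satisfying Assumptions 1–3 with $\lambda=L/3$, such that:*

*(i) Both have $B=0$. Without Byzantine clients, plain averaging of the updates converges to a point with mean squared error at most $C\sigma^2d/(\lambda^2mn)$.*

*(ii) Take any server that broadcasts points of $\mathcal W$ and receives local updates, for any number of rounds. On one of the instances, some attack forces, with probability at least $3/8$, an error of at least*
$$c\,\frac{\sigma}{\lambda\sqrt n}\,\beta\sqrt{\epsilon d}.$$

*If $n\le c\beta^4d^2$, there is also such a pair satisfying Assumption 4 with $p=\infty$, for which the error in (ii) is at least*
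$$c\,\frac{\sigma}{\lambda\sqrt n}\cdot\frac{\beta\epsilon\sqrt d}{n^{1/4}}.$$
*When $\eta=3/(2L)$, these conclusions hold for every $H\ge2$, with $\beta$ replaced by $1$.*

The proof is in Appendix C. For $H=2$, constant $\kappa$, no drift and $\epsilon'=O(\epsilon)$, the first bound matches the dimension-dependent term of Theorem 3.2 for every $\epsilon$. The second matches it for constant $\epsilon$.

Under bounded covariance and with $\beta=1$, a single additional local step therefore returns every aggregator to the rate $\sqrt{\epsilon d/n}$. At $\eta=3/(2L)$ our clients reach their local minimizers, so the theorem also covers one-shot aggregation of local minimizers.

### 3.3 Improved Protocol via Corrected Local Steps

The loss arises because an honest client moves a distance of order $\eta H\sigma\sqrt{d/n}$ even when it starts at $w^*$. A control variate removes this motion. The noise in the local update then becomes proportional to the intended move, and a simple distance-based rule can aggregate it. Only the control variate needs spectral aggregation.

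Take $\epsilon'$ from (2) with $\beta=1$, and set
$$\Delta=C\sigma\sqrt{\frac{\epsilon'}n},\qquad \tau=\min\Big\{\frac{\sqrt n}{400L},\frac1\lambda\Big\},\qquad\gamma=\frac{20\tau}{n}.$$

> **Algorithm 2: Robust FL with corrected local steps.** Start at $w^0\in\mathcal W$. Models are rounded to a cubic grid through $w^0$ of spacing $\tau\Delta/\sqrt d$, and gradients to a cubic grid of spacing $\Delta/\sqrt d$. For $t=0,\dots,T-1$, with $w=w^t$:
> 1. *Client $i$:* send $\nabla F_i(w)$.
> 2. *Server:* apply $\mathsf{RobustMean}$, round the result to $\hat g$, and broadcast it.
> 3. *Client $i$:* set $u_0=w$ and send $u_n$, where
> $$u_j=u_{j-1}-\gamma\Big(\nabla f(u_{j-1};z^{i,j})-\nabla f(w;z^{i,j})+\hat g+\frac{u_{j-1}-w}{\tau}\Big).$$
> 4. *Server:* among the balls that are centered at a received point and contain more than $m/2$ received points, take a smallest one. Round its center to get $w^{t+1}$.

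**Theorem 3.4.** *Suppose Assumptions 1–3 hold, $n\ge25$ and $\epsilon'\le c$. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$,*
$$\|w^T-w^*\|\le\sqrt{2\kappa}\,D\exp\Big(-\frac{cT}{1+\kappa/\sqrt n}\Big)+\frac{14\Delta}{\lambda}.$$

The proof is in Appendix E. Each iteration uses two rounds and $O(1)$ gradient evaluations per sample. The individual losses need not be convex.

## 4 Conclusion

A spectral bound on gradient noise is not preserved by local training. We found the size of the loss up to constants, showed that it cannot be repaired at the server, and repaired it at the clients.

Three gaps remain. For bounded noise, Theorems 3.2 and 3.3 differ by a factor $\sqrt\epsilon$. Theorem 3.3 uses well-conditioned instances on a line segment $\mathcal W$, and covers $H>2$ at only one step size. Finally, we do not know whether the round complexity in Theorem 3.4 is optimal.

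## A Related Work

**Comparison with Zhu et al. (2023).** Their Theorem F.1 is conditional on a bound for $\sigma_H$. Theorem 3.1 supplies the best such bound. Their results for $H=1$ are unaffected.

**Comparison with other analyses of local steps.** Data and Diggavi (2021) combine filtering with local steps, and Allouah et al. (2024) treat general robust aggregators. Both assume a bound on the total variance, which is $\sigma^2d$ here. Glasgow et al. (2022) give sharp bounds on the bias of local SGD. That bias corresponds to $B$, which vanishes in Theorem 3.3.

**Comparison with concentration inequalities.** For bounded summands, the Wasserstein central limit theorem of Zhai (2018) bounds the excess variance of a Lipschitz function by a factor $\widetilde O(d^2/n)$. This already points to $n\approx d^2$ being sufficient. However, it is the square of the true excess and does not give necessity. We have not seen Lemma B.2 stated, although its ingredients are classical. Our lattice instances adapt the standard example showing that concentration on the cube requires convexity (see Ledoux and Talagrand, 1991).

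**Comparison with round-efficient protocols.** The local iteration in Algorithm 2 is SVRG (Johnson and Zhang, 2013) applied to a DANE-type subproblem (Shamir et al., 2014). SCAFFOLD (Karimireddy et al., 2020) uses a similar correction against drift. Step 4 is the Nemirovski–Yudin selection rule, in the form of Hsu and Sabato (2016). Our contribution in Theorem 3.4 is the combination and its guarantee. The closest Byzantine result we know is by Gaucher et al. (2026), who save rounds either by acceleration or by giving the server an auxiliary loss similar to the global one. Algorithm 2 needs no auxiliary loss and no similarity assumption.

## B Robust Estimation Subroutine and Other Tools

**Lemma B.1** (Diakonikolas, Kane and Pensia, 2020, Proposition 1.6 with Theorems 1.3 and 1.7). *Take $m$ i.i.d. vectors in $\mathbb R^d$ whose covariance has norm at most $s^2$, and let $\epsilon+\log(1/\delta)/m\le c$. With probability at least $1-\delta$, for every replacement of $\epsilon m$ of the vectors, bucketing followed by filtering estimates the mean to within $Cs\sqrt{\epsilon+(d+\log(1/\delta))/m}$.*

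In our protocols the buckets are drawn once and kept.

**Lemma B.2 (Lipschitz functions of a sum).** *Let $X_1,\dots,X_n$ be i.i.d. centered vectors in a Euclidean space, with sum $S$. For every 1-Lipschitz $\phi$ and every $q\in[2,4]$,*
$$\mathrm{sd}\,\phi(S)\le\sqrt{n\|\mathrm{Cov}\,X_1\|}+3\big(n\,\mathbb E\|X_1\|^q\big)^{1/q}.$$

*Proof.* By truncation we may assume that $\phi$ is bounded. Let $r=(n\mathbb E\|X_1\|^q)^{1/q}$, which we may assume is positive and finite. Apply inf-convolution with parameter $2r$ and then sup-convolution with parameter $r$. By Lasry and Lions (1986), the resulting function $\psi$ is 1-Lipschitz and $(1/r)$-smooth, and $|\psi-\phi|\le r$.

With $S'=S-X_1$, write $\psi(S)-\psi(S')=\langle\nabla\psi(S'),X_1\rangle+R$. Then
$$|R|\le\min\Big\{2\|X_1\|,\frac{\|X_1\|^2}{2r}\Big\}\le2r\Big(\frac{\|X_1\|}{r}\Big)^{q/2}.$$
Since $S'$ and $X_1$ are independent, the Efron–Stein inequality gives
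$$\mathrm{sd}\,\psi(S)\le\sqrt n\,\|\psi(S)-\psi(S')\|_{L^2}\le\sqrt{n\|\mathrm{Cov}\,X_1\|}+2r.$$
Replacing $\psi$ by $\phi$ adds at most $r$. ∎

**Lemma B.3 (Flat extension).** *Let $E\subset\mathbb R^k$, and let $\varphi:E\to[-1,1]$ satisfy $|\varphi(a)-\varphi(a')|\le\|a-a'\|^2/\rho^2$. There is a $(4/\rho^2)$-smooth function $\Phi$ with $\Phi=\varphi$ and $\nabla\Phi=0$ on $E$, and with $|\Phi|\le3$ and $\|\nabla\Phi\|\le4/\rho$ everywhere.*

*Proof.* The extension theorem of Wells (1973), applied with zero prescribed gradients, says the following (see also Azagra et al., 2018). If $|\varphi(a)-\varphi(a')|\le\frac M4\|a-a'\|^2$ on a set, then $\varphi$ has an $M$-smooth extension whose gradient vanishes on that set.

Enlarge $E$ by all points at distance at least $\rho$ from it, and give them the value $0$. The hypothesis holds on the enlarged set with $M=4/\rho^2$. Every point lies within $\rho$ of that set, so Taylor's theorem gives both global bounds. ∎

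## C Lower Bounds

### C.1 The loss

Write $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mu=2L/3$ and $\alpha=\eta\mu\le1$. Take $\Phi$ and $\rho$ as in Lemma B.3. Let $\chi$ satisfy $\chi(x)=x$ on $[-\rho,\rho]$, with $|\chi|\le2\rho$, $|\chi'|\le1$ and $\chi'$ being $(1/\rho)$-Lipschitz. For $z\in\mathbb R^{d-1}$, set
$$f(w;z)=\frac\mu2\|w\|^2-\frac{\mu\rho}{30}\chi(x)\Phi(y)-\langle z,y\rangle.\tag{3}$$

Almost everywhere, the $xx$, $yy$ and $xy$ blocks of the Hessian of the middle term have norms at most $3\mu/30$, $8\mu/30$ and $4\mu/30$. That Hessian therefore has norm less than $\mu/2$, so $f$ is $L$-smooth and $(L/3)$-strongly convex. The gradient noise is $(0,\mathbb Ez-z)$ at every $w$.

Let $a$ be the average of a client's samples. If $|x_0|\le\rho/10$, then $|x_s|\le\rho/10$ for all $s$ by induction, and
$$x_{s+1}=(1-\alpha)x_s+\frac{\alpha\rho}{30}\Phi(y_s),\qquad y_{s+1}=(1-\alpha)y_s+\eta a+\frac{\alpha\rho}{30}x_s\nabla\Phi(y_s).\tag{4}$$

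### C.2 Proof of Theorem 3.1(b)

Here $\alpha H=2\beta/3$, so $(1-\alpha)^s\ge1/3$ for $s\le H$. Put $t_s=\eta\sum_{j<s}(1-\alpha)^j\ge\eta s/3$ and $k=d-1$. In all the instances below the noise is centered, $w^*=0$, and the client starts at $0$.

Taking $\Phi=0$ and $z=\pm\sigma e_1$ gives $y_H=t_Ha$, and hence $\sigma_H\ge H\sigma/3$. It remains to obtain the term $\beta\sqrt\Gamma$.

**Separated sets give a large variance.** Suppose $a$ falls in each of two sets $\mathcal A_0,\mathcal A_1$ with probability at least $1/16$. Suppose also that $\mathcal A_1$ is at distance at least $r$ from the cone $\mathcal K=\{ta':t\ge0,\ a'\in\mathcal A_0\}$. Let $\rho=\eta Hr/300$. Apply Lemma B.3 with $\varphi=0$ on $\mathcal K$ and $\varphi=1$ at all points at distance at least $\rho$ from $\mathcal K$.

If $a\in\mathcal A_0$, then (4) gives $y_s=t_sa\in\mathcal K$ for all $s$, and $x_H=0$.

If $a\in\mathcal A_1$, then
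$$\|y_s-t_sa\|\le H\cdot\frac{\alpha\rho}{30}\cdot\frac{\rho}{10}\cdot\frac4\rho\le\rho .$$
For $s\ge H/50$, the distance from $y_s$ to $\mathcal K$ is at least $t_sr-\rho\ge\rho$, so $\Phi(y_s)=1$. Using $\Phi(y_0)=0$, $|\Phi|\le3$ and $H-1\ge H/2$, we get
$$x_H=\frac{\alpha\rho}{30}\sum_{s<H}(1-\alpha)^{H-1-s}\Phi(y_s)\ge\frac{\alpha\rho}{30}\Big(\frac13\Big(\frac H2-\frac H{50}\Big)-\frac{3H}{50}\Big)=\frac{\alpha H\rho}{300}.$$

Thus $\mathrm{sd}(x_H)\ge c\beta\eta Hr$, which means $\sigma_H\ge c\beta Hr\sqrt n$. It suffices to find noise for which $r\ge c\sigma\sqrt d\,n^{1/q-1}$.

**The case $p\le4$.** Let $R=\sigma\sqrt k\,n^{1/p}$. With probability $1/(2n)$ let $z$ be uniform on $\{\pm Re_j\}_{j\le k}$, and otherwise let $z=0$. Assumptions 3 and 4 hold. A client has no nonzero sample with probability at least $1/2$, and exactly one with probability at least $1/4$. Take $\mathcal A_0=\{0\}$, $\mathcal A_1=\{\pm(R/n)e_j\}$ and $r=R/n$.

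**The case $p>4$.** We may assume $\sqrt n\le k/4096$, since otherwise $\Gamma\le C$. Let $z$ be uniform on $\{\pm\sigma\sqrt k\,e_j\}_{j\le k}$, which satisfies Assumptions 3 and 4. Then $a=\sigma\sqrt k\,\nu/n$ with $\nu\in\mathbb Z^k$.

The sum $\sum_j\nu_j$ is a simple random walk of length $n$. By the Paley–Zygmund inequality and symmetry, each of the events $\pm\sum_j\nu_j\ge\sqrt n/2$ has probability at least $3/32$.

Also $\mathbb E\|\nu\|^2=n$ and $\mathrm{Var}\|\nu\|^2=2n(n-1)/k$, so $\mathbb E(\|\nu\|-\sqrt n)^2\le2n/k$. Hence $|\|\nu\|-\sqrt n|\le n^{1/4}/8$ except with probability $1/32$. Let $\mathcal A_1$ and $\mathcal A_0$ be the intersections of this event with the two events above.

Take $\nu$ from $\mathcal A_1$ and $\nu'$ from $\mathcal A_0$. Their entries are integers, so
$$\|\nu-\nu'\|^2\ge\sum_j|\nu_j-\nu'_j|\ge\sqrt n .$$
For every $t\ge0$,
$$\|\nu-\nu'\|\le\|\nu-t\nu'\|+\big|\|t\nu'\|-\|\nu'\|\big|\le2\|\nu-t\nu'\|+n^{1/4}/4 .$$
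So $\|\nu-t\nu'\|\ge\frac38n^{1/4}$, and we may take $r=\frac38\sigma\sqrt k\,n^{-3/4}$. ∎

### C.3 Proof of Theorem 3.3

**Two instances with the same update rule.** Let $P_0,P_1$ be laws for $z$, with means $m_0,m_1$. Let $\varphi$ map the possible values of $a$ into $[0,1]$. Let $Y$ be the segment from $m_0/\mu$ to $m_1/\mu$, and let $Y_a=(1-\alpha)Y+\eta a$. Suppose that, for all $a,a'$ and $\ell\in\{0,1\}$,
$$|\varphi(a)-\varphi(a')|\le\frac{\mathrm{dist}(Y_a,Y_{a'})^2}{\rho^2},\qquad|\varphi(a)-\mathbb E_\ell\varphi|\le\frac{\mathrm{dist}(Y_a,Y)^2}{\rho^2}.\tag{5}$$

Put $\theta_\ell=\mathbb E_\ell\varphi/(2-\alpha)$. By (5) and Lemma B.3, there is a function $\Phi_\ell$ equal to $\theta_\ell$ on $Y$ and to $\varphi(a)-(1-\alpha)\theta_\ell$ on each $Y_a$, with zero gradient on these sets.

Instance $\ell$ uses the law $P_\ell$ and the loss (3) with $\Phi_\ell$. Its minimizer is $w_\ell^*=(\rho\theta_\ell/30,\ m_\ell/\mu)$. Let $\mathcal W$ be the segment joining the two minimizers. Appending $\ell$ to each sample would make the two losses the same function, so the server may be told the loss.

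Start (4) at any $w\in\mathcal W$. Then $y_0\in Y$ and $y_1\in Y_a$, and the two occurrences of $\theta_\ell$ in $x_2$ cancel. The result is
$$g_i(w)=\alpha(2-\alpha)(\hat w_i-w),\qquad\hat w_i=\Big(\frac{\rho\,\varphi(a)}{30(2-\alpha)},\ \frac a\mu\Big).\tag{6}$$
This function of $(w,a)$ is the same in both instances. If $\alpha=1$, then $\hat w_i$ is a fixed point of (4), so (6) holds for all $H\ge2$.

**Part (i).** We have $\mathbb E_\ell\hat w_i=w_\ell^*$. A population gradient step sends $w\in\mathcal W$ to $(1-\alpha)w+\alpha w_\ell^*\in\mathcal W$. Hence $B=0$. Projected averaging converges to $\Pi_{\mathcal W}(\frac1m\sum_i\hat w_i)$, whose mean squared error is at most
$$\frac{\rho^2\,\mathrm{Var}_\ell\varphi}{m}+\frac{\sigma^2d}{\mu^2mn}.$$
Both constructions below have $\rho^2\,\mathrm{Var}_\ell\varphi\le\eta^2\sigma^2d/n$, which proves (i).

**Part (ii).** Suppose $\mathrm{TV}(P_0^n,P_1^n)\le\epsilon/4$, and couple each client's data maximally across the two instances. With probability at least $3/4$, the data of at most $\epsilon m$ clients differ. In instance 1, the adversary has those clients report (6) using their data from instance 0. In instance 0 it does nothing.

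On this event the server's two views coincide in every round. So on one instance, with probability at least $3/8$, its error is at least
$$\tfrac12\|w_1^*-w_0^*\|\ge\frac{\rho}{120}\,|\mathbb E_1\varphi-\mathbb E_0\varphi|.\tag{7}$$

It remains to choose $P_\ell$, $\varphi$ and $\rho$. Let $k=\lfloor(d-1)/2\rfloor\ge d/4$. We use $2k$ coordinates of $z$ and set any remaining coordinate to zero.

**Bounded covariance.** Let $z=(z',z'')$ have independent parts in $\mathbb R^k$.

- Under both laws, the coordinates of $z'$ are independent copies of $\sigma\sqrt{2n}\cdot\mathrm{Bernoulli}(1/(2n))$.
- Under $P_0$, $z''=0$.
- Under $P_1$, $z''$ is uniform on $\{\pm\sigma\sqrt{kn/\epsilon}\,e_j\}$ with probability $\epsilon/(4n)$, and is zero otherwise.

Assumption 3 and the bound on total variation hold. The means agree, so $Y$ is a point and $Y_a=Y+\eta(a-m_0)$. Take
$$\varphi(a)=\mathbf 1\{a''\ne0\},\qquad\rho=\eta\sigma\sqrt{k/(n\epsilon)}.$$
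Then $\mathbb E_0\varphi=0$ and $\epsilon/8\le\mathbb E_1\varphi\le\epsilon/4$.

If $a''\neq0$, then $\eta\|a''\|\ge\rho$. This gives all of (5) except the second inequality at points with $a''=0$. For those points, note that each of the first $k$ coordinates of $a$ is an integer multiple of $\sigma\sqrt{2/n}$, while its mean is half that unit. Therefore
$$\mathrm{dist}(Y_a,Y)^2\ge\frac{\eta^2\sigma^2k}{2n}=\frac{\epsilon\rho^2}{2},$$
which completes (5). Now (7) is at least $c\eta\sigma\sqrt{\epsilon d/n}$, and $\eta=\beta/(6\lambda)$.

**Bounded noise.** The hypothesis on $n$ gives $\sqrt n\le\alpha^2k$. Let $z=\sigma\sqrt k\,e_J$. Under $P_\ell$, the index $J$ is uniform on the first $k$ coordinates with probability $\pi_\ell$, and uniform on the other $k$ otherwise. Assumptions 3 and 4 hold with $p=\infty$.

Write $\eta a=h\nu$, where $h=\eta\sigma\sqrt k/n$ and $\nu\in\mathbb Z^{2k}$ is the vector of counts. We choose $\pi_0\in[1/4,3/4]$ so that every possible $\nu$ satisfies
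$$\|\nu-\mathbb E_0\nu\|\ge n^{1/4}/8.\tag{8}$$

- If $n\le k/2$, take $\pi_0=1/2$. Then $\mathbb E_0\nu_j\le1/4$, so $\|\nu-\mathbb E_0\nu\|^2\ge\sum_j(\nu_j^2-\nu_j/2)\ge n/2$.
- If $n>k/2$, then $n\pi_0/k$ ranges over an interval longer than $1/4$. Choose it at distance at least $1/8$ from $\mathbb Z$. Then $\|\nu-\mathbb E_0\nu\|^2\ge k/64\ge\sqrt n/64$.

Set $\pi_1=\pi_0+\epsilon/(24\sqrt n)$. Pinsker's inequality gives
$$\mathrm{TV}(P_0^n,P_1^n)\le\sqrt{8n/3}\,(\pi_1-\pi_0)\le\epsilon/4.$$
Let $N=\sum_{j\le k}\nu_j$. Let $\varphi$ be $\frac12+\frac{N-n\pi_0}{8\sqrt n}$ truncated to $[0,1]$, and let $\rho=hn^{1/4}/16$.

We check (5). Each coordinate varies along $Y$ by at most $h\epsilon\sqrt n/(24k\alpha)\le h/2$. Hence
$$\mathrm{dist}(Y_a,Y_{a'})^2\ge\frac{h^2}{4}\|\nu-\nu'\|^2\ge\frac{h^2}{4}|N-N'|\ge\rho^2|\varphi(a)-\varphi(a')|.$$
Since $\alpha\sqrt k\ge n^{1/4}$, the length of $Y$ is at most $\sqrt2\,hn^{1/4}/24\le\rho$. By (8), $\mathrm{dist}(Y_a,Y)\ge2\rho-\rho=\rho$. So (5) holds.

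Finally, regard $\varphi$ as a function of $N$. For $\pi\in[\pi_0,\pi_1]$ and $\tilde N\sim\mathrm{Bin}(n-1,\pi)$, Chebyshev's inequality gives $|\tilde N-n\pi_0|\le3\sqrt n$ with probability at least $3/4$. Therefore
$$\frac{d}{d\pi}\mathbb E_\pi\varphi(N)=n\,\mathbb E\big[\varphi(\tilde N+1)-\varphi(\tilde N)\big]\ge\frac{3\sqrt n}{32}.$$
It follows that $\mathbb E_1\varphi-\mathbb E_0\varphi\ge\epsilon/256$, and (7) is at least $c\epsilon\eta\sigma\sqrt d\,n^{-3/4}$. ∎

## D Proof of Theorems 3.1(a) and 3.2

We prove (1) in two settings: when $\beta\le1$, and when the losses are convex with $\eta\le1/L$. Since $d/n\le\Gamma$, this gives Theorem 3.1(a). In both settings, a composition of at most $H$ gradient steps on $F$ or $F_i$, interleaved with translations, has Lipschitz constant at most $e$. Put $K=e\eta H$, fix $w$, and write $z_1,\dots,z_n$ for one client's samples.

**Freezing the noise.** Let $\bar w_s$ be the trajectory of gradient descent on $F$ from $w$, and let
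$$\xi_s(z)=\nabla f(\bar w_s;z)-\nabla F(\bar w_s).$$
View $\xi=(\xi_s)_{s<H}$ as a vector in $(\mathbb R^d)^H$ with the norm $\|a\|^2=\frac1H\sum_s\|a_s\|^2$. For a unit vector $v$ in this space, $\mathrm{sd}\langle v,\xi\rangle\le\frac1H\sum_s\sigma\|v_s\|\le\sigma$. By Jensen's inequality, $\|\xi\|_{L^q}\le\sigma\sqrt d$.

For $a$ in this space, define
$$u_0(a)=w,\qquad u_{s+1}(a)=u_s(a)-\eta\big(\nabla F(u_s(a))+a_s\big).$$
Each $u_s$ is $K$-Lipschitz, and $u_s(0)=\bar w_s$. For a unit vector $v\in\mathbb R^d$,
$$\langle v,u_H(a)-w\rangle=-\eta\sum_{s<H}\langle v,a_s\rangle-\eta\sum_{s<H}\langle v,\nabla F(u_s(a))\rangle .$$

Evaluate this at $\bar\xi=\frac1n\sum_j\xi(z_j)$. The first term has standard deviation at most $\eta H\sigma/\sqrt n$. The second is a $\beta K$-Lipschitz function of $a$. By the identity itself, it is also $2K$-Lipschitz. Lemma B.2 with $X_j=\xi(z_j)/n$ gives
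$$\mathrm{sd}\langle v,u_H(\bar\xi)\rangle\le\frac{C\eta H\sigma}{\sqrt n}\big(1+\min\{\beta,1\}\sqrt\Gamma\big).\tag{9}$$

**Comparing with the true trajectory.** Let
$$\zeta_s(u;z)=\nabla f(u;z)-\nabla F(u)-\xi_s(z).$$
It is $2L$-Lipschitz in $u$, has mean zero for each fixed $u$, and vanishes at $u=\bar w_s$. The points $u_s=u_s(\bar\xi)$ satisfy
$$u_{s+1}=u_s-\eta\nabla F_i(u_s)+\eta E_s,\qquad E_s=\frac1n\sum_j\zeta_s(u_s;z_j).$$
Hence $\|w_H-u_H\|_{L^2}\le K\max_s\|E_s\|_{L^2}$.

We bound $E_s$ by the leave-two-out argument of Feldman and Vondrák (2018). Let $U^j$ be $u_s$ evaluated at $\bar\xi$ with the term $\xi(z_j)/n$ deleted. Let $U^{jl}$ be the same with terms $j$ and $l$ deleted. Put
$$A_j=\zeta_s(U^j;z_j),\qquad A_j^l=\zeta_s(U^{jl};z_j),\qquad\omega=2LK\sigma\sqrt d/n.$$
The Lipschitz bounds give
$$\|\zeta_s(u_s;z_j)-A_j\|_{L^2}\le\omega,\qquad\|A_j-A_j^l\|_{L^2}\le\omega,\qquad\mathbb E\|A_j\|^2\le n\omega^2 .$$

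For $j\ne l$, the vector $A_j^l$ does not depend on $z_l$. Both $A_l$ and $A_l^j$ have mean zero over $z_l$ given the other samples. The same holds with $j$ and $l$ exchanged, so
$$\mathbb E\langle A_j,A_l\rangle=\mathbb E\langle A_j-A_j^l,\ A_l-A_l^j\rangle\le\omega^2 .$$
Thus $\mathbb E\|\frac1n\sum_jA_j\|^2\le2\omega^2$ and $\|E_s\|_{L^2}\le3\omega$. We conclude that
$$\|w_H-u_H\|_{L^2}\le3K\omega\le\frac{C\eta H\sigma}{\sqrt n}\,\beta\sqrt{\frac dn}.$$
Together with (9), this proves (1). ∎

**Proof of Theorem 3.2.** The net has at most $e^{Cd\Lambda}$ points. At each of them the honest updates are i.i.d. By Lemma B.1 and a union bound, with probability at least $1-\delta$,
$$\|\hat g-\mathbb Eg_i(w)\|\le C\eta\sigma_H\sqrt{\epsilon'/n}$$
for every net point $w$ and every corruption.

Now $H$ population steps contract the distance to $w^*$ by a factor $(1-\eta\lambda)^H\le e^{-\beta/\kappa}$. Projection does not increase that distance. Therefore
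$$\|w^{t+1}-w^*\|\le e^{-\beta/\kappa}\|w^t-w^*\|+\eta HB+C\eta\sigma_H\sqrt{\frac{\epsilon'}n}+\frac{\eta H\sigma}{\sqrt{mn}}.$$
Iterate this, using $1-e^{-\beta/\kappa}\ge\eta H\lambda/2$, the bound $\epsilon'\ge(\log2)/m$, and Theorem 3.1(a). ∎

## E Proof of Theorem 3.4

**One local pass.** Fix $w$ and $\hat g$ independently of the data. Let $u^*$ minimize
$$G(u)=F(u)+\langle\hat g-\nabla F(w),u\rangle+\frac{\|u-w\|^2}{2\tau}.$$
Each sample is used once in the pass. The direction in step $j$ therefore has conditional mean $\nabla G(u_{j-1})$ and total variance at most $L^2\|u_{j-1}-w\|^2$.

For $n\ge25$ we have $\gamma(L+1/\tau)\le1$, so a gradient step on $G$ is a $(1-\gamma/\tau)$-contraction. Let $b_j=\mathbb E\|u_j-u^*\|^2$. Since $2\gamma^2L^2\le\gamma/(4000\tau)$,
$$b_j\le\Big(1-\frac\gamma\tau\Big)b_{j-1}+2\gamma^2L^2(b_{j-1}+b_0)\le\Big(1-\frac{\gamma}{2\tau}\Big)b_{j-1}+\frac{\gamma}{4000\tau}b_0 .$$
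Hence $b_n\le(e^{-10}+1/2000)\,b_0\le b_0/36^2$. By Markov's inequality, a client has $\|u_n-u^*\|>\|w-u^*\|/9$ with probability at most $1/16$. By Hoeffding's inequality, at most $m/4$ clients fail in this way, except with probability $e^{-cm}$.

**A uniform event.** Let $\mathcal B$ be the ball of radius $\sqrt{2\kappa}D+14\Delta/\lambda$ around $w^*$. Consider the pairs of grid points $(w,\hat g)$ with $w\in\mathcal B$ and $\|\hat g-\nabla F(w)\|\le2\Delta$. Since $1/\tau\le80L$ and $\Delta\ge\sigma/\sqrt{mn}$, a volume bound shows that there are at most $e^{Cd\Lambda}$ such pairs.

By Lemma B.1, the previous step and $\epsilon'\le c$, both of the following hold with probability at least $1-\delta$:

- At every grid point $w\in\mathcal B$, $\mathsf{RobustMean}$ has error at most $\Delta$ under every corruption.
- For every pair as above, at most $m/4$ clients fail.

We condition on this event.

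**One iteration.** Suppose $w=w^t\in\mathcal B$. After rounding, $\|\hat g-\nabla F(w)\|\le2\Delta$. Since $\epsilon<1/4$, more than $m/2$ received points lie within $R=\|w-u^*\|/9$ of $u^*$. The ball chosen in step 4 has radius at most $2R$ and contains one of these points. Its center is therefore within $3R$ of $u^*$.

Let $M(w)=\min_u\{F(u)+\|u-w\|^2/(2\tau)\}$ be the Moreau envelope, and let $v$ attain the minimum. Strong convexity gives $\|u^*-v\|\le2\tau\Delta$. Including the rounding error,
$$\|w^{t+1}-v\|\le\tfrac13\|w-v\|+4\tau\Delta .$$

The envelope has minimizer $w^*$ and gradient $\nabla M(w)=(w-v)/\tau$. It is strongly convex with parameter $\lambda/(1+\tau\lambda)\ge\lambda/2$. Using $v$ as a candidate in the definition of $M(w^{t+1})$,
$$M(w^{t+1})\le M(w)-\frac{\|w-v\|^2}{2\tau}+\frac{\|w^{t+1}-v\|^2}{2\tau}\le M(w)-\frac\tau3\|\nabla M(w)\|^2+16\tau\Delta^2 .$$

Let $\mathcal E_t=M(w^t)-M(w^*)$. Strong convexity gives $\|\nabla M(w^t)\|^2\ge\lambda\mathcal E_t$, so
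$$\mathcal E_{t+1}\le(1-\tau\lambda/3)\,\mathcal E_t+16\tau\Delta^2 .$$
Moreover, $\mathcal E_0\le LD^2/2$ and $\|w^t-w^*\|^2\le4\mathcal E_t/\lambda$. By induction, all iterates stay in $\mathcal B$, and
$$\|w^T-w^*\|^2\le2\kappa D^2e^{-\tau\lambda T/3}+\frac{192\Delta^2}{\lambda^2}.$$
Since $1/(\tau\lambda)=\max\{1,400\kappa/\sqrt n\}$, the theorem follows. ∎
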